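# When a Wrong Model Learns Faster at Almost Every Truth

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent learns about a binary state from i.i.d. signals whose distribution she does not know. Frick, Iijima, and Ishii show that, at a given true signal structure, a misspecified agent can learn faster than a correctly specified one. We determine how far this finding extends, for compact models that identify the state. A *single* misspecified Bayesian model is weakly faster at every structure in the correct model, and strictly faster outside an explicit "locked" set. On that set, no learning rule can gain without losing elsewhere. For generic smooth models with $d$ parameters and at least $d+3$ signal values, the locked set has measure zero and the misspecification can be arbitrarily small. The threshold $d+3$ is sharp. Given a bound on likelihood ratios, we also find the sharp bound on the speed-up available to rules that learn throughout the model. It tends to four as signals become weak.

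## 1 Introduction

### 1.1 Motivation and Overview

People who learn from data are often unsure how reliable their sources are. The standard prescription is to entertain every signal structure that might be generating the data and to update by Bayes' rule. Frick, Iijima, and Ishii (2021, 2024), henceforth FII, show that this caution can be costly. They construct a true signal structure at which a misspecified agent learns faster than a correctly specified agent. The misspecified agent is therefore better off in every non-trivial decision problem once there are enough signals.

In FII's example, the winner is certain of a structure that is close to the true one. This leaves open whether misspecification helps only when it amounts to a lucky guess. We ask whether a wrong model, fixed before the truth is known, can beat the correct model at essentially every truth that the correct model allows. We also ask how large its advantage can be.

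**Illustrative example: Doubting a known source.** In each period, two conditionally independent sources report on a state $\theta\in\{0,1\}$. The first is correct with probability $4/5$. The second is correct with an unknown probability $\beta\in[1/2,9/10]$. Agent 1 understands this and has a full-support prior over $\beta$ and $\theta$. Agent 2 has the same prior, but wrongly believes that the first source is correct with probability $2/3$.

*Agent 2 learns strictly faster at every $\beta>1/2$, and equally fast at $\beta=1/2$.* At $\beta=9/10$, for instance, the two agents' losses vanish at exponential rates of about $0.37$ and $0.46$. The ranking is unchanged if $2/3$ is replaced by any number between $2/3$ and $4/5$.

To see why, consider samples in which the sources disagree. An agent can err by following the first source or by following the second. Agent 1 can always explain away the second source as noise, so she is reluctant to follow it. As a result, at every $\beta>1/2$, almost all her errors are of the first kind. Agent 2 makes fewer such errors. She makes more errors of the second kind, but not enough to affect her learning rate at any $\beta$.

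**Overview.** Section 2 introduces the setting. Signals take finitely many values, and the truth lies in a compact set $M$ of full-support signal structures that identifies the state. Section 3 contains three results for binary states.

Theorem 1 determines *where* correct specification can be improved. We define a nonempty set of locked structures in $M$. One misspecified Bayesian model is strictly faster than $M$ at all other structures and equally fast at the locked ones. No learning rule, Bayesian or otherwise, is faster at a locked structure without being slower on an open subset of $M$.

Theorem 2 determines *how often* structures are locked. For generic smooth models with $d$ parameters and at least $d+3$ signal values, locked structures have measure zero. An arbitrarily small misspecification then speeds up learning at almost every truth. With $d+2$ or fewer signal values, this fails for an open set of models.

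Theorem 3 determines *how much* can be gained. If likelihood ratios between states are at most $\Lambda$, a rule that learns throughout $M$ is at most $\kappa(\Lambda)$ times as fast as the correctly specified agent, for an explicit $\kappa$. Misspecified Bayesians who are nowhere slower can approach this bound.

Section 4 treats more states and finite misspecified models. All proofs are in the Appendix.

### 1.2 Related Literature

We build on Section 4.2 of FII (2021), from which we take the welfare criterion and the learning efficiency index. Their index generalizes that of Moscarini and Smith (2002). Their Example 3 is the comparison at a fixed truth that we strengthen. Li and Liu (2026) show that rankings of biases change when agents choose when to stop sampling, and Boroumand and Guillén i Fàbregas (2022) study error exponents of mismatched tests. He and Libgober (2025) study advantages of misspecification that arise from strategic interaction, which is absent here.

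The closest technical work concerns composite hypothesis testing, because a Bayesian's error exponents are those of the generalized likelihood ratio test. That test is known to be suboptimal in some problems (Zeitouni, Ziv, and Merhav, 1992). Brown (1971) obtains asymptotically optimal likelihood ratio tests by enlarging the hypotheses. Feder and Merhav (2002) give a Gaussian example with an unknown gain in which another test has a larger exponent at every nonzero gain. Thus, the possibility of a uniform improvement by *some test* in a particular model is not new.

We borrow two tools from this literature. One is the description of attainable exponents by disjoint Kullback–Leibler balls (Hoeffding, 1965; Levitan and Merhav, 2002; Tuncel, 2005). The other is Feder and Merhav's device of weighting likelihoods by target exponents.

To our knowledge, the following are new: that every continuous, positive, attainable profile of rates can be secured by ordinary Bayesian updating under a fixed wrong model; that improvement at almost every truth is generic above a sharp threshold and needs only an arbitrarily small misspecification; and the sharp bound on the gain.

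Our conclusion contrasts with classical results on estimation and prediction. There, under regularity conditions, efficient procedures can be beaten asymptotically only on null sets of parameters (Le Cam, 1953; Rissanen, 1984).

## 2 Setting

A state $\theta\in\Theta=\{0,1\}$ is drawn from a full-support distribution $p_0$. Signals lie in a finite set $X$ with $|X|\ge2$, and $\Delta^\circ(X)$ denotes the full-support distributions on $X$. Under the ***true signal structure*** $\mu=(\mu_\theta)_\theta\in\Delta^\circ(X)^\Theta$, the agent observes $T$ independent draws from $\mu_\theta$.

A ***model*** is a nonempty compact set $N\subseteq\Delta^\circ(X)^\Theta$ whose projections $N_\theta:=\{\mu_\theta:\mu\in N\}$ are pairwise disjoint. Disjointness says that the model identifies the state. An agent with model $N$ has a full-support prior on $N\times\Theta$, which does not depend on $T$, and updates by Bayes' rule.

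We fix a model $M$ and let the truth range over $M$. The agent with model $M$ is ***correctly specified***. A model $\hat M$ is ***misspecified throughout*** $M$ if $\hat M_\theta\cap M_{\theta'}=\emptyset$ for all $\theta,\theta'$. None of its distributions ever generates the data.

A ***decision problem*** is a nonempty finite set of acts $A\subseteq\mathbb R^\Theta$. It is ***non-trivial*** if no act is optimal in both states. A ***learning rule*** for $A$ is any sequence $\sigma$ of maps $\sigma_T:X^T\to\Delta(A)$. Its welfare $W_T(\mu,\sigma,A)$ is its expected payoff under $p_0$ and $\mu$. Its ***loss*** and ***rate*** are

$$L_T(\mu,\sigma):=\sum_\theta p_0(\theta)\max_{a\in A}a_\theta-W_T(\mu,\sigma,A),\qquad \rho(\mu,\sigma):=\liminf_{T\to\infty}-\frac1T\log L_T(\mu,\sigma).$$

We consider only rules for non-trivial problems. An agent with model $N$ maximizes her posterior expected payoff, breaking ties arbitrarily. We write $W_T(\mu,N,A)$ for her welfare.

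Let $\mathrm{KL}(\nu,p):=\sum_x\nu(x)\log\frac{\nu(x)}{p(x)}$ and $\mathrm{KL}(\nu,N_\theta):=\min_{p\in N_\theta}\mathrm{KL}(\nu,p)$. The empirical distributions that model $N$ attributes to state $\theta$ are

$$R_\theta(N):=\{\nu\in\Delta(X):\mathrm{KL}(\nu,N_\theta)<\mathrm{KL}(\nu,N_{\theta'})\text{ for all }\theta'\ne\theta\}.$$

The ***learning efficiency index*** is

$$w(\mu,N):=\min_\theta\ \min_{\nu\notin R_\theta(N)}\mathrm{KL}(\nu,\mu_\theta).\tag{1}$$

It is continuous in $\mu$, and positive when $\mu\in N$. Whenever it is positive, it agrees with FII's index. The next lemma adapts their Theorem 4 to compact models.

**Lemma 1.** *In every non-trivial decision problem, the loss of an agent with model $N$ satisfies $\lim_T-\frac1T\log L_T=w(\mu,N)$.*

Hence, if $w(\mu,\hat M)>w(\mu,M)$, then for every non-trivial $A$ we have $W_T(\mu,\hat M,A)>W_T(\mu,M,A)$ for all large $T$. This holds whatever the agents' full-support priors.

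**Remark 1.** FII assume that each structure in an agent's model would lead to correct learning on its own. We do not need this assumption, and our general constructions need not satisfy it. Both agents in the illustrative example do. ▲

## 3 Improving on Correct Specification: Binary States

### 3.1 Where Improvement Is Possible

Write $B(p,r):=\{\nu:\mathrm{KL}(\nu,p)<r\}$, and $\bar B(p,r)$ for the set defined by the weak inequality. Call a profile $r:M\to[0,\infty]$ ***feasible*** if

$$B(\mu_\theta,r(\mu))\cap B(\mu'_{\theta'},r(\mu'))=\emptyset\quad\text{for all }\mu,\mu'\in M\text{ and }\theta\ne\theta'.\tag{2}$$

We first show that misspecified Bayesians can match arbitrary learning rules.

**Proposition 1.** *For continuous $r:M\to(0,\infty)$, the following are equivalent:*

1. *Some learning rule has rate at least $r(\mu)$ at every $\mu\in M$.*
2. *The profile $r$ is feasible.*
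3. *Some model $\hat M$, misspecified throughout $M$, has $w(\mu,\hat M)\ge r(\mu)$ at every $\mu\in M$.*

The equivalence of the first two statements is the testing argument credited in Section 1.2. The test that it produces weights structure $\mu$ by $e^{Tr(\mu)}$, which no fixed prior does. Our proof converts these weights into wrong signal distributions. We view $e^{r(\mu)-\varepsilon}\mu_0$ as a likelihood whose total mass is too large, and mix it geometrically with a rival likelihood for state 1 until its mass is one. The resulting model makes the same inferences as the test, apart from ties.

**Definition 1.** A structure $\mu\in M$ is ***locked*** if there are $\mu'\in M$ and $\theta\ne\theta'$ such that
$$\bar B(\mu_\theta,w(\mu,M))\cap\bar B(\mu'_{\theta'},w(\mu',M))\ne\emptyset .$$

To interpret, take $\nu$ in the intersection. A rule that improves at $\mu$ must attribute all data near $\nu$ to state $\theta$. A rule that keeps up at $\mu'$ must attribute some of these data to $\theta'$. This conflict is the only obstacle to improvement.

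**Theorem 1.** *Fix any model $M$.*

1. *There is a model $\hat M$, misspecified throughout $M$, such that*
$$w(\mu,\hat M)>w(\mu,M)\text{ at every unlocked }\mu\in M,\qquad w(\mu,\hat M)=w(\mu,M)\text{ at every locked }\mu\in M.$$
*It can be chosen so that no learning rule is weakly faster than $\hat M$ throughout $M$ and strictly faster somewhere in $M$. If each $M_\theta$ has empty interior in $\Delta(X)$, it can instead be chosen arbitrarily close to $M$ in Hausdorff distance.*
2. *If a learning rule has $\rho(\mu,\sigma)>w(\mu,M)$ at some locked $\mu$, then $\rho(\cdot,\sigma)<w(\cdot,M)$ on a nonempty relatively open subset of $M$. Every minimizer of $w(\cdot,M)$ on $M$ is locked.*

In particular, strict improvement at *every* truth is impossible. The tie at $\beta=1/2$ in the illustrative example cannot be removed.

### 3.2 How Often Improvement Is Possible

A ***smooth family*** with $d\ge1$ parameters is a $C^\infty$ map $m:[0,1]^d\to\Delta^\circ(X)^\Theta$. It is ***identified*** if its image is a model. A parameter $\xi$ is then called locked if $m(\xi)$ is locked in that model.

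To formulate genericity, we perturb log-likelihoods. For a collection $P=(P_{\theta,x})$ of polynomials in $\xi$ of degree at most two, let
$$m^P_\theta(\xi)(x)\propto m_\theta(\xi)(x)\,e^{P_{\theta,x}(\xi)}.$$
"Almost every $P$" refers to Lebesgue measure on the coefficients. If $m$ is identified, so is $m^P$ for all small $P$.

**Theorem 2.**

1. *Suppose $|X|\ge d+3$, and fix any smooth family $m$. For almost every $P$ such that $m^P$ is identified, the locked parameters of $m^P$ have Hausdorff dimension at most $\max\{0,\,2d+2-|X|\}$. In particular, they have Lebesgue measure zero.*
2. *Suppose $|X|\le d+2$. There is a nonempty $C^1$-open set of identified smooth families whose locked parameters have nonempty interior. For these families, no learning rule is strictly faster than the correctly specified agent at almost every parameter.*

The idea is a dimension count. The boundary between the correctly specified agent's two decision regions has dimension $|X|-2$. Each truth produces its typical errors at particular points of this boundary. As the truth varies, typical errors in state 0 trace out one $d$-dimensional set, and typical errors in state 1 trace out another. When $d<|X|-2$, these sets generically have little overlap, so the boundary can be bent away from both.

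Combining Theorems 1 and 2 with Lemma 1 gives our main welfare conclusion.

**Corollary 1.** *Suppose $|X|\ge d+3$, and let $M$ be the image of a generic identified family $m^P$ as in Theorem 2. Arbitrarily close to $M$ there is a model $\hat M$, misspecified throughout $M$, with the following property. For almost every $\xi$ and every non-trivial $A$, there is $T^*$ such that*
$$W_T(m^P(\xi),\hat M,A)>W_T(m^P(\xi),M,A)\quad\text{for all }T\ge T^*.$$

**Remark 2.** Suppose $\xi$ is drawn from a positive density, and the correctly specified agent has the true prior. She then maximizes average welfare at each $T$, so $T^*$ cannot be uniform in $\xi$. Yet she assigns probability one to the event that $\hat M$ gives higher welfare from some sample size on. The two facts are compatible because her average advantage comes from a set of truths whose probability vanishes as $T$ grows. ▲

### 3.3 How Large the Improvement Can Be

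Say that $M$ has ***likelihood ratios bounded by*** $\Lambda>1$ if $q(x)\le\Lambda p(x)$ whenever $x\in X$, $p\in M_\theta$, $q\in M_{\theta'}$, and $\theta\ne\theta'$. Define

$$\Phi(\lambda):=\lambda\log\lambda-\lambda+1,\qquad \kappa(\Lambda):=\frac{\Phi(\Lambda)}{\Phi\big((\Lambda-1)/\log\Lambda\big)}.$$

**Theorem 3.** *Fix $\Lambda>1$.*

1. *Suppose $M$ has likelihood ratios bounded by $\Lambda$, and the loss of $\sigma$ tends to zero at every structure in $M$. Then $\rho(\mu,\sigma)\le\kappa(\Lambda)\,w(\mu,M)$ for all $\mu\in M$.*
2. *For every $\kappa'<\kappa(\Lambda)$, there are a model $M$ on three signal values with likelihood ratios bounded by $\Lambda$, and a model $\hat M$ misspecified throughout $M$, such that $w(\cdot,\hat M)\ge w(\cdot,M)$ on $M$ and $w(\mu,\hat M)>\kappa'w(\mu,M)$ at some $\mu\in M$.*

We have $\kappa(\Lambda)\to4$ as $\Lambda\downarrow1$, and $\kappa(\Lambda)/\log\Lambda\to1$ as $\Lambda\to\infty$. The bound grows slowly: $\kappa(4)\approx5.0$ and $\kappa(100)<8$.

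The requirement that $\sigma$ learn throughout $M$ is what excludes lucky guesses. In the models constructed for part 2, an agent who happens to be certain of the truth can be faster by an arbitrarily large factor.

### 3.4 Examples

The locked set can often be found directly.

**Example 1** (One source). A single binary report matches the state with an unknown probability in $[\underline\beta,\overline\beta]\subset(1/2,1)$. The correctly specified agent's decision regions are given by majority rule. Under every truth, the closed balls for both states contain the uniform distribution. Every structure is therefore locked, and any gain in speed must be paid for elsewhere. ▲

**Example 2** (One known source and several unknown ones). There are $d+1$ conditionally independent binary reports. One has known accuracy $\alpha\in(1/2,1)$. The accuracies of the others range over $\prod_{j=1}^d[\underline\beta_j,\overline\beta_j]\subset[1/2,1)^d$. Appendix A.6 shows that the only locked structure is the one in which every accuracy is at its lower bound. A single wrong model is thus strictly faster at all truths but one. ▲

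## 4 Extensions

### 4.1 General States

Let $\Theta$ be any finite set with at least two elements. Call $A$ ***separating*** if no act is optimal in two different states. With binary states, this is non-triviality. All other definitions are unchanged.

**Theorem 4.** *For any such $\Theta$, with separating problems in place of non-trivial ones, Lemma 1, Proposition 1, Theorem 1, Corollary 1, and the first parts of Theorems 2 and 3 remain true.*

### 4.2 Finite Misspecified Models

The model in Theorem 1 may contain infinitely many structures. Finitely many suffice if we give up the comparison near the locked set.

**Proposition 2.** *For every compact set $K\subseteq M$ of unlocked structures, some finite model $\hat M$, misspecified throughout $M$, has $w(\mu,\hat M)>w(\mu,M)$ for all $\mu\in K$.*

In the setting of Corollary 1, a finite wrong model can therefore be strictly faster on a set of parameters of measure arbitrarily close to one.

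## 5 Concluding Remarks

The advantage of misspecification found by FII need not reflect any knowledge of the truth. For generic smooth models with sufficiently many signal values, one wrong model has this advantage almost everywhere. The locked set, the threshold $d+3$, and the factor $\kappa(\Lambda)$ mark the limits of the phenomenon.

Two questions remain open. First, the wrong model in the illustrative example has as many parameters as the correct one, while our general construction may use more. We do not know when the same number suffices. Second, with three or more states we compare agents only in separating problems. Improving simultaneously in all problems may require more signal values.

## A Proofs

The results listed in Theorem 4 are proved for general finite $\Theta$ and separating problems, which also proves that theorem. We abbreviate $w(\mu):=w(\mu,M)$. Logarithms, exponentials, and the addition of scalars act coordinatewise on $\mathbb R^X$.

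We use two standard facts. First, let $\nu_T$ be the empirical distribution of $T$ draws from $p$. For each possible value $\nu$ of $\nu_T$ and each $r\ge0$,

$$\mathbb P[\nu_T=\nu]\ge(T+1)^{-|X|}e^{-T\,\mathrm{KL}(\nu,p)},\qquad \mathbb P[\mathrm{KL}(\nu_T,p)>r]\le(T+1)^{|X|}e^{-Tr}\tag{3}$$

(Cover and Thomas, 2006, Chapter 11). Second, let $\psi(z):=\log\sum_xe^{z(x)}$. Then

$$\psi(z)=\max_{\nu\in\Delta(X)}\nu\cdot(z-\log\nu),\tag{4}$$

with unique maximizer $e^{z-\psi(z)}$. By (4) and the minimax theorem, for $p,q\in\Delta^\circ(X)$ and $r,r'\in\mathbb R$,

$$\min_{t\in[0,1]}\psi\big((1-t)(\log p+r)+t(\log q+r')\big)=\max_\nu\min\{r-\mathrm{KL}(\nu,p),\ r'-\mathrm{KL}(\nu,q)\}.\tag{5}$$

Since $A$ is finite, the loss is bounded above and below by positive multiples of the probability of choosing a suboptimal act.

### A.1 Proof of Lemma 1

Let $h_\theta(\nu):=\max_{p\in N_\theta}\nu\cdot\log p$. Fix $\varepsilon>0$. Cover $N$ by finitely many nonempty relatively open sets on which every log-likelihood varies by less than $\varepsilon$. In each state, each of these sets has prior mass at least some $c_\varepsilon>0$. Hence the unnormalized posterior weight of $\theta$ lies between $c_\varepsilon e^{T(h_\theta(\nu_T)-\varepsilon)}$ and $e^{Th_\theta(\nu_T)}$.

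It follows that the posterior probability of $\theta$ tends to one uniformly over $\nu_T$ in any compact subset of $R_\theta(N)$. On such a set, the agent chooses a $\theta$-optimal act for all large $T$.

If $0\le r<w(\mu,N)$, then $\bar B(\mu_\theta,r)\subseteq R_\theta(N)$ for each $\theta$. By (3), $\liminf-\frac1T\log L_T\ge w(\mu,N)$. This inequality is trivial if the index is zero.

For the converse, let $(\theta,\nu)$ attain (1). Some $q\in N_{\theta'}$ with $\theta'\ne\theta$ fits $\nu$ at least as well as every distribution in the model. Let $\nu^s:=(1-s)\nu+sq$ for $s\in(0,1)$. For every $p\in N_{\theta''}$ with $\theta''\ne\theta'$,
$$\nu^s\cdot(\log q-\log p)\ge s\,\mathrm{KL}(q,p)>0 .$$
So $\nu^s$ lies in the open set $R_{\theta'}(N)$. Along empirical distributions converging to $\nu^s$, the agent eventually chooses a $\theta'$-optimal act, which is suboptimal in $\theta$. By (3), $\limsup-\frac1T\log L_T\le\mathrm{KL}(\nu^s,\mu_\theta)$. Let $s\to0$. □

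### A.2 Proof of Proposition 1

**Lemma 2.** *For every learning rule $\sigma$, the profile $\rho(\cdot,\sigma)$ is feasible.*

*Proof.* Suppose $\mathrm{KL}(\nu,\mu_\theta)<\rho(\mu,\sigma)$ and $\mathrm{KL}(\nu,\mu'_{\theta'})<\rho(\mu',\sigma)$, with $\theta\ne\theta'$. Take possible empirical distributions $\nu^T\to\nu$. Let $b_T$ be the probability of a $\theta$-optimal act conditional on $\nu_T=\nu^T$. It is the same under all full-support i.i.d. laws. By (3), for some $c>0$,

$$L_T(\mu,\sigma)\ge \frac{c\,(1-b_T)}{(T+1)^{|X|}}e^{-T\,\mathrm{KL}(\nu^T,\mu_\theta)},\qquad L_T(\mu',\sigma)\ge \frac{c\,b_T}{(T+1)^{|X|}}e^{-T\,\mathrm{KL}(\nu^T,\mu'_{\theta'})}.$$

The first inequality forces $b_T\to1$, and the second forces $b_T\to0$. □

We next turn unnormalized likelihoods into a Bayesian model. Let $(C_\theta)_\theta$ be nonempty compact subsets of $\mathbb R^X$ satisfying two conditions:

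- **(C1)** $\psi>0$ on each $C_\theta$.
- **(C2)** For $\theta\ne\theta'$, every segment from $C_\theta$ to $C_{\theta'}$ contains a point with $\psi<0$.

Define
$$h_\theta(\nu):=\max_{y\in C_\theta}\nu\cdot y,\qquad H:=\max_\theta h_\theta,\qquad V_\theta:=\{\nu:h_\theta(\nu)>h_{\theta'}(\nu)\text{ for all }\theta'\ne\theta\}.$$
Call $p\in\Delta^\circ(X)$ ***$\theta$-safe*** if $p\in V_\theta$ and $\nu\cdot\log p\le H(\nu)$ for all $\nu$.

For $y\in C_\theta$ and $z\in C_{\theta'}$ with $\theta\ne\theta'$, let $t(y,z)$ be the smallest $t\in[0,1]$ with $\psi((1-t)y+tz)=0$. Let $p(y,z):=e^{(1-t)y+tz}\in\Delta^\circ(X)$ at this $t$. Finally, let

$$S_\theta:=\Big\{p(y,z):\ y\in C_\theta,\ z\in\bigcup_{\theta'\ne\theta}C_{\theta'},\ \ \nu\cdot y=\nu\cdot z=H(\nu)\text{ for some }\nu\Big\}.$$

By construction,
$$\text{each }p\in S_\theta\text{ satisfies }\nu\cdot\log p=H(\nu)\text{ for some }\nu.\tag{6}$$

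**Lemma 3.** *Under (C1) and (C2), $S_\theta$ is a nonempty compact set of $\theta$-safe distributions. If $N$ is a model such that each $N_\theta$ contains $S_\theta$ and consists of $\theta$-safe distributions, then $V_\theta\subseteq R_\theta(N)$ for all $\theta$.*

*Proof.* The function $t\mapsto\psi((1-t)y+tz)$ is convex, positive at $0$, and negative somewhere in $[0,1]$. Its derivative at its first zero is therefore strictly negative. By the implicit function theorem, $t(y,z)$ is continuous, so $S_\theta$ is compact.

Write $p=p(y,z)$. The derivative just mentioned is $p\cdot(z-y)$, so $p\cdot y>p\cdot\log p$. Take any $z'\in C_{\theta''}$ with $\theta''\ne\theta$. By (C2) and (4), some point $\bar z$ between $y$ and $z'$ has $p\cdot\bar z<p\cdot\log p$. Hence $p\cdot z'<p\cdot y$, and so $p\in V_\theta$. Since $\log p$ is a convex combination of $y$ and $z$, the distribution $p$ is $\theta$-safe. In particular, every $V_\theta$ is nonempty.

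Take $\nu^0\in V_\theta$ and $q\in V_{\theta'}$, with $\theta'\ne\theta$. Let $\nu$ be the first point outside $V_\theta$ on the segment from $\nu^0$ to $q$. It lies strictly between the endpoints, and $\theta$ ties there with another state for the maximum $H(\nu)$. Thus some $p\in S_\theta$ has $\nu\cdot\log p=H(\nu)$. This shows that $S_\theta$ is nonempty.

Now suppose in addition that $q\in N_{\theta'}$, and consider the linear function $\nu'\mapsto\nu'\cdot(\log p-\log q)$. At $q$ it equals $-\mathrm{KL}(q,p)<0$. At $\nu$ it is nonnegative, because $q$ is safe. It is therefore positive at $\nu^0$. So every $q\in N_{\theta'}$ fits $\nu^0$ strictly worse than some $p\in N_\theta$. Hence $\nu^0\in R_\theta(N)$. □

*Proof of Proposition 1.* Lemma 2 gives $1\Rightarrow2$, and Lemma 1 gives $3\Rightarrow1$. For $2\Rightarrow3$, take $0<\varepsilon<\min r$ and set
$$C_\theta:=\{\log\mu_\theta+r(\mu)-\varepsilon:\mu\in M\}.$$
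Condition (C1) is immediate. By (2) and (5), the minimum of $\psi$ on each segment in (C2) is at most $-\varepsilon$. Let $\hat M:=\prod_\theta S_\theta$. This is a model because the sets $V_\theta$ are disjoint.

If $\nu\in B(\mu_\theta,r(\mu))$, feasibility gives
$$h_\theta(\nu)>\nu\cdot\log\nu-\varepsilon\ge h_{\theta'}(\nu)\quad\text{for all }\theta'\ne\theta .$$
By Lemma 3, $\nu\in R_\theta(\hat M)$. Hence $w(\mu,\hat M)\ge r(\mu)$.

Finally, $H(\nu)>\nu\cdot\log\mu_\theta$ for all $\nu$, $\theta$, and $\mu\in M$. By (6), $\hat M$ is misspecified throughout $M$. □

### A.3 Proof of Theorem 1

**Second part.** Let $\mu$ be locked, with $\mu',\theta,\theta'$ as in Definition 1 and $\nu$ in the intersection. Suppose $\rho(\mu,\sigma)>w(\mu)$. After moving $\nu$ slightly toward $\mu'_{\theta'}$, we have $\mathrm{KL}(\nu,\mu_\theta)<\rho(\mu,\sigma)$ and $\mathrm{KL}(\nu,\mu'_{\theta'})<w(\mu')$. The set of $\mu''\in M$ with $\mathrm{KL}(\nu,\mu''_{\theta'})<w(\mu'')$ is thus nonempty and relatively open. On it, Lemma 2 gives $\rho(\mu'',\sigma)\le\mathrm{KL}(\nu,\mu''_{\theta'})<w(\mu'')$.

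Next let $\mu$ minimize $w$, and let $(\theta,\nu)$ attain (1). Since $\nu\notin R_\theta(M)$, there are $\mu'\in M$ and $\theta'\ne\theta$ with
$$\mathrm{KL}(\nu,\mu'_{\theta'})\le\mathrm{KL}(\nu,\mu_\theta)=w(\mu)\le w(\mu').$$
So $\mu$ is locked.

**First part.** We begin by choosing target rates.

**Lemma 4.** *There is a continuous feasible $r\ge w$ that is pointwise maximal among feasible profiles and strictly exceeds $w$ at every unlocked structure.*

*Proof.* The profile $w$ is feasible, since $B(\mu_\theta,w(\mu))\subseteq R_\theta(M)$. The sets $K_\theta:=\bigcup_{\mu\in M}\bar B(\mu_\theta,w(\mu))$ are compact. Let $\gamma(\mu)$ be the smallest Euclidean distance between $\bar B(\mu_\theta,w(\mu))$ and $K_{\theta'}$ over $\theta\ne\theta'$. It is positive exactly when $\mu$ is unlocked.

For unlocked $\mu$, use compactness to choose $r_1(\mu)>w(\mu)$ such that each $B(\mu_\theta,r_1(\mu))$ lies within distance $\gamma(\mu)/3$ of $\bar B(\mu_\theta,w(\mu))$. For locked $\mu$, set $r_1(\mu):=w(\mu)$. For $\theta\ne\theta'$, the balls $\bar B(\mu_\theta,w(\mu))$ and $\bar B(\mu'_{\theta'},w(\mu'))$ are at distance at least $\max\{\gamma(\mu),\gamma(\mu')\}$. If this maximum is positive, the enlarged balls are disjoint. If it is zero, neither radius has changed. So $r_1$ is feasible.

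Because the balls in (2) are open, the supremum of a chain of feasible profiles is feasible. Zorn's lemma gives a maximal feasible $r\ge r_1$. It is finite, since $r(\mu)\le\mathrm{KL}(\mu_{\theta'},\mu_\theta)$ for $\theta'\ne\theta$.

For continuity, define
$$U_\theta:=\bigcup_{\theta'\ne\theta}\bigcup_{\mu'\in M}B(\mu'_{\theta'},r(\mu')),\qquad \tilde r(\mu):=\min_\theta\inf_{\nu\in U_\theta}\mathrm{KL}(\nu,\mu_\theta).$$
The function $\tilde r$ is continuous, since $|\mathrm{KL}(\nu,p)-\mathrm{KL}(\nu,q)|\le\|\log p-\log q\|_\infty$. Feasibility gives $r\le\tilde r$.

Suppose $r(\mu)<\tilde r(\mu)$. For $\theta'\ne\theta$, the ball $\bar B(\mu_{\theta'},r(\mu))$ lies in the closure of $U_\theta$, so it is disjoint from $\bar B(\mu_\theta,r(\mu))$. These compact balls stay pairwise disjoint at some slightly larger radius below $\tilde r(\mu)$. Raising $r$ to that radius at $\mu$ alone preserves feasibility, contradicting maximality. Hence $r=\tilde r$. □

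Apply Proposition 1 to this $r$. The resulting model is weakly faster than $M$ throughout $M$, and strictly faster at unlocked structures. The second part gives equality at locked structures. By Lemma 2 and maximality, every rule with rate at least $r$ has rate exactly $r$. So no rule improves on this model.

It remains to construct a model close to $M$ when each $M_\theta$ has empty interior. Let $c:=\max_{\theta,\mu,\mu'}\|\log\mu_\theta-\log\mu'_\theta\|_\infty$. For small $s>0$, set

$$C_\theta:=\{(1-s)\log\mu'_\theta+s(\log\mu_\theta+r(\mu)+c):\ \mu,\mu'\in M\}.$$

Each element exceeds its $\log\mu'_\theta$ in every coordinate and is within $O(s)$ of it. So (C1) holds, and $\psi=O(s)$ on $C_\theta$.

By compactness and disjointness, $\psi(\frac12\log p+\frac12\log q)$ is negative and bounded away from zero for $p\in M_\theta$, $q\in M_{\theta'}$, and $\theta\ne\theta'$. For small $s$, the same holds at the midpoints of the segments in (C2). Thus (C2) holds, and convexity gives $t(y,z)=O(s)$ uniformly. Every point of $S_\theta$ is therefore within $O(s)$ of $M_\theta$.

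Here $h_\theta=(1-s)h^0_\theta+s(h^1_\theta+c)$, where
$$h^0_\theta(\nu):=\max_{\mu\in M}\nu\cdot\log\mu_\theta,\qquad h^1_\theta(\nu):=\max_{\mu\in M}\{\nu\cdot\log\mu_\theta+r(\mu)\}.$$
Let $\theta'\ne\theta$. On $\bar B(\mu_\theta,w(\mu))$ we have $h^0_\theta\ge h^0_{\theta'}$. On $B(\mu_\theta,r(\mu))$, feasibility gives $h^1_\theta>h^1_{\theta'}$. Consequently,

$$B(\mu_\theta,w(\mu))\subseteq V_\theta\ \text{ for all }\mu\in M,\qquad \bar B(\mu_\theta,w(\mu))\subseteq V_\theta\ \text{ for unlocked }\mu.\tag{7}$$

Moreover, $H\ge h^0_\theta+s\min r$ for all $\theta$. By (6), no $S_\theta$ meets any $M_{\theta'}$. The same inequality and (7) show that all distributions near $M_\theta$ are $\theta$-safe.

Fix $\delta>0$, use the supremum metric, and take $s$ small. Since $M_\theta$ has empty interior, we can add to $S_\theta$ finitely many $\theta$-safe distributions outside $M_\theta$ to obtain a set $S'_\theta$ within Hausdorff distance $\delta$ of $M_\theta$. The added points also avoid $M_{\theta'}\subseteq V_{\theta'}$ for $\theta'\ne\theta$.

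Let $\hat M$ consist of the elements of $\prod_\theta S'_\theta$ at distance at most $\delta$ from $M$. Its projections are the sets $S'_\theta$, and it is within Hausdorff distance $\delta$ of $M$. Lemma 3 and (7) give $w(\cdot,\hat M)\ge w$, strictly at unlocked structures. The second part again gives equality at locked ones. □

### A.4 Proof of Theorem 2

We first show that a lock forces two log-likelihood ratios to be parallel.

**Lemma 5.** *Suppose $\nu\in\bar B(\mu_\theta,w(\mu))\cap\bar B(\mu'_{\theta'},w(\mu'))$, with $\theta\ne\theta'$. Let $\ell:=\log\mu'_{\theta'}-\log\mu_\theta$. Then $\nu\propto\mu_\theta e^{t\ell}$ for some $t\in(0,1)$. Moreover, there are $p\in M_\theta$, $q\in M_{\theta'}$, and $c\ne0$ such that $\log q-\log p-c\ell$ is constant on $X$ and*
$$\mathrm{KL}(\nu,p)=\mathrm{KL}(\nu,M_\theta)=\mathrm{KL}(\nu,M_{\theta'})=\mathrm{KL}(\nu,q).$$

*Proof.* Apply (5) to $\mu_\theta$ and $\mu'_{\theta'}$ with radii $w(\mu)$ and $w(\mu')$. The open balls are disjoint and the closed balls meet, so both sides equal zero. Both radii are positive, so the minimizing $t$ is interior. At the minimizing vector $z$, we have $\nu\cdot(z-\log\nu)\ge0=\psi(z)$. By (4), $\nu=e^z$, which proves the first claim.

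Consider directions $v$ with $\sum_xv(x)=0$. At $\nu$, the derivatives of $\mathrm{KL}(\cdot,\mu_\theta)$ and $\mathrm{KL}(\cdot,\mu'_{\theta'})$ in direction $v$ are $t\,v\cdot\ell$ and $-(1-t)\,v\cdot\ell$. A small step from $\nu$ therefore enters $R_\theta(M)$ if $v\cdot\ell<0$, and enters $R_{\theta'}(M)$ if $v\cdot\ell>0$. Since $\ell$ is not constant, both cases occur. Hence $\mathrm{KL}(\nu,M_\theta)=\mathrm{KL}(\nu,M_{\theta'})$.

Let $Y$ and $Z$ be the compact sets of logarithms of the best fits to $\nu$ in $M_\theta$ and $M_{\theta'}$. By the envelope theorem, the one-sided directional derivatives of the two maximized log-likelihoods are $\max_{y\in Y}v\cdot y$ and $\max_{z\in Z}v\cdot z$. The first is weakly larger when $v\cdot\ell<0$, and weakly smaller when $v\cdot\ell>0$. By continuity, they agree on $E:=\{\mathbf 1,\ell\}^\perp$.

The orthogonal projections of $Y$ and $Z$ on $E$ thus have the same convex hull. An extreme point of this hull belongs to both projections. So there are best fits $p,q$ with $\log q-\log p\in\operatorname{span}\{\mathbf 1,\ell\}$. The coefficient on $\ell$ is nonzero because $p\ne q$. □

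**First part.** Let $n:=|X|-1$. Represent a distribution by its log-likelihoods relative to the last signal. This is a vector in $\mathbb R^n$, which we extend by a zero when taking inner products. Fix $\theta\ne\theta'$, and let $f$ and $g$ represent $m^P_\theta$ and $m^P_{\theta'}$. Varying $P$ adds arbitrary $\mathbb R^n$-valued quadratic polynomials to $f$ and $g$. The set of $P$ for which $m^P$ is identified is open.

Suppose $\xi$ is locked through these states. By Lemma 5, there are $\xi',\eta,\eta'\in[0,1]^d$, $t\in(0,1)$, and $c\ne0$ solving

$$g(\eta')-f(\eta)-c\,(g(\xi')-f(\xi))=0,\tag{8}$$
$$\nu\cdot(\log q-\log p)=0,\tag{9}$$
$$(\nu-p)\cdot\partial_jf(\eta)=0\ \ (j\in J),\qquad(\nu-q)\cdot\partial_jg(\eta')=0\ \ (j\in J').\tag{10}$$

Here $\nu$, $p$, and $q$ are represented by $(1-t)f(\xi)+tg(\xi')$, $f(\eta)$, and $g(\eta')$. The sets $J$ and $J'$ index the coordinates of $\eta$ and $\eta'$ that lie in $(0,1)$. Equations (10) are the first-order conditions for best fit.

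Fix the relatively open faces of the cube that contain $\xi,\xi',\eta,\eta'$. There are finitely many choices. We use the parametric transversality theorem: if zero is a regular value of a smooth map of $(P,u)$, then for almost every $P$ it is a regular value of the map of $u$ alone (Guillemin and Pollack, 1974, Chapter 2).

*Case 1: $(\xi,\xi')\ne(\eta,\eta')$.* This restriction is open. At any solution, consider three kinds of variation.

- If $\xi\ne\eta$, add $\zeta\mapsto|\zeta-\eta|^2v$ to $f$, for $v\in\mathbb R^n$. This changes (8) by $c|\xi-\eta|^2v$. Otherwise $\xi'\ne\eta'$, and we perturb $g$ in the same way. In either case, (8) can be moved in every direction.
- Varying $t$ leaves (8) fixed. It changes (9) at rate $\operatorname{Cov}_\nu(\ell,\log q-\log p)=c\operatorname{Var}_\nu(\ell)$, where $\ell=g(\xi')-f(\xi)$. This is nonzero by identification.
- For $j\in J$, add $\omega_jv$ to $f$, where
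$$\omega_j(\zeta):=\zeta_j-\eta_j-(\xi_j-\eta_j)\frac{|\zeta-\eta|^2}{|\xi-\eta|^2}$$
and the last term is omitted if $\xi=\eta$. This polynomial vanishes at $\xi$ and $\eta$, and its gradient at $\eta$ is the $j$th unit vector. The variation changes only the $j$th equation for $f$ in (10), by $(\nu-p)\cdot v$. We have $\nu\ne p$, since (9) holds and $p\ne q$. So this change is nonzero for some $v$. The same argument applies to $g$.

These variations form a block triangular system with surjective diagonal blocks. Thus zero is a regular value of (8)–(10). For almost every $P$, the solution set is therefore empty or a manifold of dimension at most
$$(2d+|J|+|J'|+2)-(n+1+|J|+|J'|)=2d+2-|X|.$$

*Case 2: $(\xi,\xi')=(\eta,\eta')$.* Now $c=1$, and we drop (8). There remain $|J|+|J'|+1$ equations in as many unknowns $(\eta,\eta',t)$. The last two variations show that zero is a regular value. For almost every $P$, the solution set is therefore countable.

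The locked parameters lie in the projections of these finitely many solution sets. This proves the dimension bound, which is at most $d-1$ when $|X|\ge d+3$. For Corollary 1, note also that $d<n$, so each $M_\theta$ has empty interior.

**Second part.** Let $\Theta=\{0,1\}$ and $k:=|X|-2\le d$, and label the signals $1,\dots,k+2$. Parametrize $\Delta^\circ(X)$ by
$$\pi(s,u)\propto(e^s,e^{-s},e^{u_1},\dots,e^{u_k}),\qquad(s,u)\in\mathbb R\times\mathbb R^k .$$
Direct calculation gives

$$\mathrm{KL}(\nu,\pi(s,u))=\mathrm{KL}(\nu,\pi(0,u))+D(s,u)-s(\nu(1)-\nu(2)),\quad D(s,u):=\log\frac{2\cosh s+\sum_je^{u_j}}{2+\sum_je^{u_j}}.\tag{11}$$

Let $s(\xi):=1+\sum_{j\le d}\xi_j$, and $u_j(\xi):=\gamma\,\xi_j(\xi_j-\frac14)$ for $j\le k$. Define
$$m_0(\xi):=\pi(s(\xi),u(\xi)),\qquad m_1(\xi):=\pi(-s(\mathbf 1-\xi),u(\mathbf 1-\xi)).$$
This family is identified, and exchanging signals 1 and 2 exchanges $M_0$ and $M_1$. By (11), $R_0(M)=\{\nu:\nu(1)>\nu(2)\}$ and $R_1(M)=\{\nu:\nu(1)<\nu(2)\}$.

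Put $\nu^\circ:=\pi(0,0)$, $\xi^0:=\frac14\mathbf 1$, and $\xi^1:=\frac34\mathbf 1$. The function $D(s,0)$ is even and has positive derivative for $s>0$. By (11), we can therefore fix $\gamma>0$ so small that two properties hold:

- **(a)** On the whole cube, all partial derivatives of $\xi\mapsto\mathrm{KL}(\nu^\circ,m_0(\xi))$ are positive, and those of $\xi\mapsto\mathrm{KL}(\nu^\circ,m_1(\xi))$ are negative.
- **(b)** For $i=0,1$, the minimum defining $w(m(\xi^i),M)$ is attained only at $(\theta,\nu)=(i,\nu^\circ)$.

Let $m'$ be $C^1$-close to $m$, with image $M'$. The signs in (a) persist for all $\nu$ in a fixed open neighborhood $O$ of $\nu^\circ$. The best fits to such $\nu$ are thus $m'_0(\mathbf 0)$ and $m'_1(\mathbf 1)$. Let $\ell:=\log m'_0(\mathbf 0)-\log m'_1(\mathbf 1)$. Within $O$, the regions $R_0(M')$ and $R_1(M')$ are the half-spaces $\nu\cdot\ell>0$ and $\nu\cdot\ell<0$.

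Let $(m',\xi)\to(m,\xi^i)$. The hyperplane $\nu\cdot\ell=0$ contains points tending to $\nu^\circ$, so $\limsup w(m'(\xi),M')\le w(m(\xi^i),M)$. Limits of points outside $R_\theta(M')$ lie outside $R_\theta(M)$. Hence, by (b), the minimizers for $w(m'(\xi),M')$ eventually have $\theta=i$ and $\nu\in O$.

Such a $\nu$ locally minimizes the convex function $\mathrm{KL}(\cdot,m'_i(\xi))$ on a half-space that excludes $m'_i(\xi)$. It is therefore the global minimizer on that half-space. This is the unique distribution of the form $\nu\propto m'_i(\xi)e^{\lambda\ell}$ with $\nu\cdot\ell=0$.

It follows that $\xi$ near $\xi^0$ is locked whenever some $\xi'$ near $\xi^1$ satisfies
$$\log m'_0(\xi)-\log m'_1(\xi')\in\operatorname{span}\{\mathbf 1,\ell\},$$
since the two minimizers then coincide. Up to a constant, write $\ell=(\ell_s,-\ell_s,\ell_u)$, where $\ell_s$ is near $2$. The displayed condition says that $u-s\ell_u/\ell_s\in\mathbb R^k$ takes the same value at $m'_0(\xi)$ and $m'_1(\xi')$.

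If $k=0$, this is automatic. Otherwise, at $m'=m$ it reads $u(\xi)-u(\mathbf 1-\xi')=0$. This equation holds at $(\xi^0,\xi^1)$, where its derivative in $(\xi'_1,\dots,\xi'_k)$ is $\gamma/4$ times the identity. The implicit function theorem supplies $\xi'$ for all $(m',\xi)$ near $(m,\xi^0)$. So the locked parameters of $m'$ contain a neighborhood of $\xi^0$.

A rule that is strictly faster almost everywhere would be strictly faster at a locked parameter. By Theorem 1, it would then be strictly slower on a nonempty relatively open subset of the cube, a contradiction. □

### A.5 Proof of Theorem 3

Let $G_t(\lambda):=1-t+t\lambda-\lambda^t$. The function $t\mapsto G_t(\Lambda)$ is maximized at the $\tau\in(0,1)$ with $\Lambda^\tau=(\Lambda-1)/\log\Lambda$. Its maximum is $\Phi(\Lambda^\tau)$. Thus $\kappa:=\kappa(\Lambda)=\Phi(\Lambda)/G_\tau(\Lambda)>1$.

We claim that
$$\Phi(\lambda)\le\kappa\,G_\tau(\lambda)\quad\text{for }0<\lambda\le\Lambda.\tag{12}$$
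The difference $F:=\kappa G_\tau-\Phi$ satisfies $F(1)=F'(1)=F(\Lambda)=0$. Also, $\lambda F''(\lambda)=\kappa\tau(1-\tau)\lambda^{\tau-1}-1$. So $F$ is strictly convex up to some $\lambda_0$ and strictly concave afterward. The conditions at $1$ and $\Lambda$ force $1<\lambda_0<\Lambda$. Convexity gives $F\ge0$ on $(0,\lambda_0]$, and concavity then gives $F\ge0$ on $[\lambda_0,\Lambda]$.

**First part.** Let $(\theta,\nu)$ attain $w(\mu)$, and put $p:=\mu_\theta$. Some $q\in M_{\theta'}$ with $\theta'\ne\theta$ has $\mathrm{KL}(\nu,q)\le\mathrm{KL}(\nu,p)=w(\mu)$. Using (4), then $-\log b\ge1-b$, and then (12),

$$w(\mu)\ge(1-\tau)\mathrm{KL}(\nu,p)+\tau\mathrm{KL}(\nu,q)\ge-\log\sum_xp(x)^{1-\tau}q(x)^\tau\ge\sum_xp(x)\,G_\tau\!\Big(\frac{q(x)}{p(x)}\Big)\ge\frac{\mathrm{KL}(q,p)}{\kappa}.$$

It remains to apply the usual converse in Stein's lemma. Let $b_T$ and $b'_T$ be the probabilities that $\sigma$ chooses a $\theta'$-optimal act when signals are drawn from $p$ and $q$, respectively. By assumption, $b'_T\to1$. The data processing inequality gives
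$$T\,\mathrm{KL}(q,p)\ge b'_T\log(1/b_T)-\log2 .$$
The loss at $\mu$ is at least a positive multiple of $b_T$. Hence $\rho(\mu,\sigma)\le\mathrm{KL}(q,p)\le\kappa\,w(\mu)$.

**Second part.** Write $[y,z]:=((1-z)y,\,(1-z)(1-y),\,z)$. Fix distinct $y_1,y_2,y_3$ so close to $1/2$ that all ratios $y_i/y_j$ and $(1-y_i)/(1-y_j)$ are below $\Lambda$. For small $\delta>0$, let

$$p=[y_1,\delta],\quad q=[y_1,\Lambda\delta],\quad\tilde q=[y_2,\delta],\quad p'=[y_3,\delta],\quad q'=[y_3+\delta,\delta].$$

Let $M$ consist of $\mu^1=(p,\tilde q)$, $\mu^2=(p',q)$, and $\mu^3=(p',q')$. For small $\delta$, this is a model with likelihood ratios bounded by $\Lambda$.

Since $q'\notin R_0(M)$, both $w(\mu^2)$ and $w(\mu^3)$ are at most $\mathrm{KL}(q',p')=O(\delta^2)$. Let $\nu$ be the normalized geometric mixture of $p$ and $q$ with $\mathrm{KL}(\nu,p)=\mathrm{KL}(\nu,q)$. For small $\delta$, its best fit in $M_0$ is $p$, so $\nu\notin R_0(M)$. Therefore
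$$w(\mu^1)\le\mathrm{KL}(\nu,p)=\max_{t\in[0,1]}\Big(-\log\sum_xp(x)^{1-t}q(x)^t\Big)=\delta\,G_\tau(\Lambda)+O(\delta^2).$$

Choose $b<1$ with $b\kappa>\max\{1,\kappa'\}$. Set $r(\mu^1):=b\,\delta\,\Phi(\Lambda)$, and $r(\mu^i):=w(\mu^i)$ for $i=2,3$. For small $\delta$, we have $r\ge w$ and $r(\mu^1)>\kappa'w(\mu^1)$. By Proposition 1, it suffices to check that $r$ is feasible.

All radii tend to zero. By Pinsker's inequality, only the pairs of centers $(p',q')$ and $(p,q)$ can violate (2). The first pair does not, because its radii are those of the feasible profile $w$.

For the second pair, take $\nu\in B(q,r(\mu^2))$. All terms in $\mathrm{KL}(\nu,q)=\sum_xq(x)\Phi(\nu(x)/q(x))$ are nonnegative. So $\Phi(\nu(3)/(\Lambda\delta))=O(\delta)$, and $\nu(3)/\delta\to\Lambda$ uniformly over such $\nu$. Consequently,
$$\mathrm{KL}(\nu,p)\ge\delta\,\Phi(\nu(3)/\delta)=\delta(\Phi(\Lambda)+o(1))>r(\mu^1).\qquad\square$$

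### A.6 Details for the Examples

**Illustrative example.** Let $\lambda=\log4$ be the true log-odds of the first source's accuracy. Let $\hat\lambda\in[\lambda/2,\lambda]$ be the perceived log-odds, so that perceived accuracy lies in $[2/3,4/5]$. Write $k(\cdot,\cdot)$ for the binary KL divergence, and $u,v$ for the frequencies with which the two sources report 1.

All true and perceived distributions are products. The decision regions thus depend only on $(u,v)$, and we may restrict (1) to product distributions. By symmetry between the states, the index is the minimum of $J(u,v):=k(u,\frac45)+k(v,\beta)$ subject to

$$\hat\lambda(2u-1)+\Gamma(v)\le0,\qquad\Gamma(v):=\min_{\beta'}k(v,1-\beta')-\min_{\beta'}k(v,\beta'),\tag{13}$$

where $\beta'$ ranges over $[1/2,9/10]$. We have $\Gamma(1-v)=-\Gamma(v)$, and $0<\Gamma(v)\le k(v,\frac12)$ for $v>\frac12$. With $J_0:=J(\frac12,\frac12)$,

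$$J(u,v)=J_0+k(u,\tfrac12)+k(v,\tfrac12)-\lambda(u-\tfrac12)-(v-\tfrac12)\log\tfrac{\beta}{1-\beta}.$$

If $v\le\frac12$, then (13) and $\hat\lambda\ge\lambda/2$ imply $\lambda(u-\frac12)\le k(v,\frac12)$, so $J\ge J_0$. If $v>\frac12$, then (13) forces $u<\frac12$. At $\beta=\frac12$, these observations show that the index is $J_0$ for every such $\hat\lambda$.

Now let $\beta>\frac12$. Taking $v=\frac12+\varepsilon$ with equality in (13) gives $u=\frac12-O(\varepsilon^2)$, and hence $J<J_0$ for small $\varepsilon>0$. Every minimizer therefore has $v>\frac12>u$. If $\hat\lambda<\lambda$, such a minimizer satisfies agent 1's constraint strictly. Moving it slightly toward $(\frac45,\beta)$ lowers $J$, so agent 1's index is strictly smaller.

**Example 2.** Measure the unknown accuracies in log-odds, with lower bounds $b_j\ge0$. Suppose a lock joins state 0 under $\xi$ to state 1 under $\xi'$. By Lemma 5, the common point $\nu$ is a product distribution. Its log-odds for a report of 1 from source $j$ are $y_j=t\xi'_j-(1-t)\xi_j$.

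The best fits in states 0 and 1 have accuracies
$$\eta_j=\max\{b_j,-y_j\}\le\xi_j,\qquad\eta'_j=\max\{b_j,y_j\}\le\xi'_j .$$
The first inequality is strict unless $\xi_j=b_j$, and the second is strict unless $\xi'_j=b_j$. The known source forces $c=1$ in Lemma 5, so $\eta_j+\eta'_j=\xi_j+\xi'_j$ for all $j$. Hence $\xi=\xi'=b$. This structure is indeed locked, since Theorem 1 shows that the locked set is nonempty.

### A.7 Proof of Proposition 2

Take $\hat M$ from Theorem 1. For each $\theta$, the set $\bigcup_{\mu\in K}\bar B(\mu_\theta,w(\mu))$ is a compact subset of $R_\theta(\hat M)$. On it, the inequalities defining $R_\theta(\hat M)$ hold with a uniform margin. They continue to hold when $\hat M$ is replaced by a sufficiently dense finite subset. □
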